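# Learning a Function from Noisy Samples at Scrambled Digital Nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koksma–Hlawka bounds for the generalization error suggest sampling at points of low discrepancy. We ask whether such points can be optimal for learning. For mixed smoothness $r\ge1$ in dimension $d\ge2$, we determine the worst-case error of an Owen-scrambled digital net up to logarithms. At small noise levels its convergence exponent is $r-1/4$, which is worse than that of independent random points. In contrast, the union of $d+1$ independent scramblings of a Faure net has the optimal order of error, logarithms included, for all $r\geq 1$ and all noise levels. It also has the optimal order of $L_2$-discrepancy.

*Key words:* Learning theory, sampling recovery, digital nets, scrambling, discrepancy.

## 1 Introduction

A function $f$ on $\Omega=[0,1]^d$, $d\ge 2$, is to be learned from perturbed values at a set $\omega$ of $N$ points. Write $\|\cdot\|$ for the $L_2(\Omega)$-norm and
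$$\|h\|_\omega^2=\frac1N\sum_{x\in\omega}|h(x)|^2 .$$
Hofinger and Pillichshammer [1] allow any perturbation of size $\delta$ in this discrete norm. They control the generalization error by the $L_2$-discrepancy $D_2(\omega)$, taken over all coordinate projections.

The space belonging to this discrepancy, called $\mathcal F_{2,d}$ in [1], is $H^1_{\rm mix}$. Here $H^r_{\rm mix}$ is the $d$-fold Hilbert tensor power of $H^r(0,1)$, with norm $\|\cdot\|_r$. In this scale the hypotheses of [1] take the following form.

**Assumption 1 (with parameter $r\ge1$)** *The approximation $f^\delta_\omega$ satisfies $\|f-f^\delta_\omega\|_\omega\le C\delta$ and $\|f-f^\delta_\omega\|_r\le C$.*

The error is then at most $Ce_r(\omega,\delta)$, where
$$e_r(\omega,\delta)=\sup\{\|h\|:\ \|h\|_r\le1,\ \|h\|_\omega\le\delta\},\qquad 0\le\delta\le1 .$$

**Remark 2** If $\|f\|_r\le1$, the function of least norm that fits the data within $\delta$ satisfies Assumption 1 with $C=2$. No method has worst-case error below $e_r$, because both $h$ and $-h$ are compatible with zero data. Thus $e_r$ measures the quality of the points alone.

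Constant functions and the known widths of $H^r_{\rm mix}$ (see [2]) show that every $\omega$ satisfies
$$e_r(\omega,\delta)\gtrsim\delta+\Big(\frac{(\log N)^{d-1}}{N}\Big)^r. \tag{1}$$
The Koksma–Hlawka and bootstrapping arguments of [1] give $e_r\lesssim\delta+D_2(\omega)^{r/2}$. By Roth's bound $D_2(\omega)\gtrsim N^{-1}(\log N)^{(d-1)/2}$ (see [3]), this yields at best half the exponent in (1). So we ask:

*How well do low-discrepancy points really learn, and can one point set attain both Roth's bound and (1)?*

Theorem 8 treats a digital net under Owen's scrambling [4]. For $\delta\ge N^{-r}$ its error is, up to logarithms,
$$\delta+N^{-1/4}\,\delta^{1-1/(2r)} .$$
From exact data, scrambled Sobol' or Faure points learn $\mathcal F_{2,d}$ with exponent exactly $3/4$. Theorem 11 answers the second question affirmatively, using $d+1$ independent scramblings.

For exact data, independent random points attain the exponent $r$ [5], and the order (1) was first attained in [6]. The construction in [7] is algorithmic and also treats noise. Explicit optimal sets, which are sparse grids corrected by nets, were found in [8,9]. None of these constructions is designed to have small discrepancy.

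For a rank-1 lattice the exponent is at most $r/2$ [10], and our lower bounds start from the same pigeonhole idea. A related quadratic sample size appears in the least squares analysis of [11]. Unions of a growing number of lattices [12] come close to the exponent $r$, and medians over randomized nets are studied in [13]. We know of no earlier determination of the worst-case exponent for scrambled nets, and of no earlier point set proved optimal in both senses.

Section 2 studies the frequencies that a net cannot distinguish. Section 3 treats one scrambling and Section 4 several. Section 5 lists open questions.

## 2 Aliasing on a Digital Net

Fix a prime $b$ and an integer $t\ge0$. Implied constants may depend on $b,t,d,r$. Functions may be complex valued, and we regard them as functions of the $b$-adic digit sequences of their arguments.

For $k\in\mathbb N_0^d$ let $w_k$ be the Walsh function. Let $\lambda(k)$ list the numbers of digits of $k_1,\dots,k_d$, where $0$ has no digits. For a *shape* $\mu\in\mathbb N_0^d$ put $|\mu|=\sum_j\mu_j$ and $U_\mu=\{k:\lambda(k)\le\mu\}$, and call $\{k:\lambda(k)=\mu\}$ the *block* $\mu$. We write $\mu\vee\nu$ for the coordinatewise maximum.

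The Walsh functions of block $\mu$ span a space $W_\mu$. Its elements depend on the first $\mu_j$ digits of $x_j$ and, if $\mu_j\ge1$, have mean zero in the last of them. Let $h_\mu$ be the component of $h$ in $W_\mu$, let $P_S$ project onto the frequencies in $S$, and put
$$[h]_a^2=\sum_\mu b^{2a|\mu|}\|h_\mu\|^2 .$$

A digital net is a linear map from $\mathbb F_b^{n+t}$ to $d$-tuples of digit sequences. On the net, $w_k$ becomes a character $\phi(k)$, and $\phi$ is linear for digitwise addition. We assume throughout that the net is a $(t,n+t,d)$-net, which means that $\phi$ is injective on $U_\nu$ whenever $|\nu|\le n$ (see [3]). We also assume that $n$ is sufficiently large.

A *scrambling* $\sigma$ permutes each digit of each coordinate, by a permutation depending on the preceding digits of that coordinate. Scramblings form a group. *Owen's scrambling* chooses all permutations independently and uniformly, so its law is the Haar measure. The unitary operator $V_\sigma h=h\circ\sigma$ preserves every $W_\mu$.

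We need two standard facts. First, $H^a(0,1)$, $0\le a\le r$, is the domain of $\Lambda^a$ for a self-adjoint $\Lambda\ge1$ [14]. We use the norms $\|h\|_a=\|(\Lambda^{\otimes d})^ah\|$. The spectral theorem gives
$$\|h\|_{3/4}\le L^{3/4-a}\|h\|_a+L^{3/4-r}\|h\|_r\qquad(L>0,\ 0\le a\le 3/4). \tag{2}$$
Second,
$$[h]_{3/4}\lesssim\|h\|_{3/4}. \tag{3}$$
Indeed, in one variable and for $j\geq 1$, we have $\|h_j\|^2\le b^{j}\iint_{|x-y|\le b^{1-j}}|h(x)-h(y)|^2$. Summing with weights $b^{3j/2}$ gives the Slobodeckij seminorm, and (3) follows by taking tensor powers.

For $0\le m\le n$ put $\theta=n^{d-1}b^{m-n}$. For $|\lambda(k)|\le m$ define
$$A(k)=\sum_{l\ne k,\ \phi(l)=\phi(k)}b^{-\frac32(|\lambda(l)|-m)_+}.$$
We split these frequencies into the aliased set $B_m=\{A\ge1\}$ and the clean set $Q_m=\{A<1\}$.

**Proposition 3** *The density of $B_m$ in every block is $O(\theta)$. If $\omega$ is the image of the net under any scrambling $\sigma$, then*
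$$\|P_{Q_m}V_\sigma h\|\le\|h\|_\omega+b^{-3m/4}[h]_{3/4}\qquad(h\in H^1_{\rm mix}). \tag{4}$$

**PROOF.** Let $c_\nu(k)$ count the $l\in U_\nu\setminus\{k\}$ with $\phi(l)=\phi(k)$. Then
$$A(k)\le\sum_{i\ge0}b^{-3i/2}\sum_{|\nu|=m+i}c_\nu(k). \tag{5}$$
On block $\mu$, the count $c_\nu$ vanishes if $|\mu\vee\nu|\le n$. Otherwise the linear map $(k,l)\mapsto\phi(k)-\phi(l)$ on $U_\mu\times U_\nu$ has at least $b^n$ values, so $\sum_k c_\nu(k)\le b^{|\mu|+|\nu|-n}$. The block has at least $2^{-d}b^{|\mu|}$ elements. Hence the mean of $A$ on it is $O(\theta)$, and Markov's inequality gives the first claim.

By (3), the Walsh coefficients $\hat h_k$ of $V_\sigma h$ are absolutely summable. Therefore
$$\|h\|_\omega^2=\sum_y\Big|\sum_{\phi(k)=y}\hat h_k\Big|^2 .$$
If $k\in Q_m$, all other members $l$ of its class have $|\lambda(l)|>m$. By Cauchy–Schwarz and $A(k)<1$, the coefficient $\hat h_k$ differs from its class sum by at most
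$$\Big(\sum_l b^{\frac32(|\lambda(l)|-m)}|\hat h_l|^2\Big)^{1/2}.$$
Distinct $k\in Q_m$ lie in distinct classes, so (4) follows. □

A *line in direction $j$* is a set of frequencies in which only $k_j$ varies. Call $S\subset\mathbb N_0$ *thin* if $S\subset[0,b^n)$ and $S$ has density at most $n^{-4}$ in every univariate block.

**Lemma 4** *Let $b^m\le b^nn^{-7d}$. There are sets $E_1=B_m,E_2,\dots,E_{d+1}=\emptyset$ such that $E_{j+1}$ is a union of lines in direction $j$, and $E_j$ is thin on every other line in that direction. For each $j$, at most $b^{dn}$ different thin sets occur.*

**PROOF.** Let $E_{j+1}$ be the union of the lines in direction $j$ on which $E_j$ is not thin. By induction, membership in $E_j$ depends only on $k_j,\dots,k_d$ and forces these to be below $b^n$. This gives the count.

By Markov's inequality, each step multiplies the maximal block density by at most $(n+1)n^4$. So $E_{d+1}$ has density $O(n^{5d}\theta)<1$. Membership in it depends on no coordinate, hence it is empty. □

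Our main probabilistic tool is the next lemma. Its proof splits multiplication by random signs into a part that raises the degree and a part that lowers it. This is the creation and annihilation device, used for matrix concentration in [15].

**Lemma 5** *Let $\mathcal H=\bigoplus_I\mathcal H_I$ be a finite-dimensional Hilbert space, and let $\Pi_T$ project onto $\bigoplus_{I\in T}\mathcal H_I$. Let $\Delta=\bigoplus_I\Delta_I$ with independent unitaries $\Delta_I$ of mean zero. Suppose the contractions $X:\mathcal H\to\mathcal H'$ and $Y:\mathcal H\to\mathcal H$ satisfy*
$$\|X\Pi_T\|\le\varepsilon,\qquad\|\Pi_TY\|\le\varepsilon\qquad\text{for all }|T|\le n .$$
*Then $\mathbb P[\|X\Delta Y\|>4\kappa\varepsilon]\le\kappa^{-2n}\dim\mathcal H$ for every $\kappa>0$.*

**PROOF.** Let $\Xi=\sum_I\xi_I\Pi_I$ with independent uniform signs $\xi_I$. Symmetrization gives
$$\mathbb E\|X\Delta Y\|^{2n}\le2^{2n}\,\mathbb E\|X\Xi\Delta Y\|^{2n}.$$
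Condition on $\Delta$ and absorb it into $Y$, which preserves the hypothesis. Put $Z=X\Xi Y$ and $\xi_T=\prod_{I\in T}\xi_I$.

Consider a vector polynomial $\psi=\sum_{|T|<n}\xi_T\psi_T$, with the mean square norm. Write $Y\psi=\psi'+\psi''$, where $\psi'=\sum_T\xi_T\Pi_TY\psi_T$. Then $\|\psi'\|\le\varepsilon\|\psi\|$ and $\|\psi''\|\le\|\psi\|$. In
$$\Xi\psi''=\sum_T\sum_{I\notin T}\xi_{T\cup\{I\}}\Pi_IY\psi_T,$$
the coefficient of $\xi_{T'}$ lies in the range of $\Pi_{T'}$. Thus $\|X\Xi\psi''\|\le\varepsilon\|\psi\|$, and so $\|Z\psi\|\le2\varepsilon\|\psi\|$. The same holds for $Z^*$.

Apply $Z$ and $Z^*$ alternately, $n$ times in all, to each vector of an orthonormal basis. This gives
$$\mathbb E\|Z\|^{2n}\le\mathbb E\operatorname{tr}(Z^*Z)^n\le(2\varepsilon)^{2n}\dim\mathcal H .$$
Markov's inequality finishes the proof. □

We apply this to $\mathcal H=W_\mu$ and a direction $j$ with $\mu_j\ge1$. The space $\mathcal H_I$ consists of the functions supported on the *slab* $x_j\in I$, where $I$ is a $b$-adic interval of length $b^{1-\mu_j}$. Randomly scrambling only the $\mu_j$-th digit of $x_j$ gives an operator $\Delta$ as in the lemma. For an independent Owen scrambling $\sigma$, the operator $\Delta V_\sigma$ has the same law as $V_\sigma$.

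For a subset $S$ of the block put
$$\tau_j(S)=\max_{|T|\le n}\|P_S\Pi_T\|^2 .$$
Both projections preserve the span of each line in direction $j$, and $\|\Pi_Tw_k\|^2=|T|b^{1-\mu_j}$. Taking the trace on each line gives
$$\tau_j(S)\le bn^{-3}\quad\text{if $S$ is thin on every line in direction $j$.} \tag{6}$$

## 3 The Generalization Error of One Scrambled Net

A scrambled net annihilates certain step functions at scale $N^{-1/2}$. The error is governed by the cost of smoothing their jumps. In this section $s=\frac12+\frac1n$.

**Lemma 6** *Let $u$ be a step function on $[0,1]$ with jumps only at multiples of $1/K$, and let $R\ge K$. There is a smooth $u_R$ with $\|u_R\|_\infty\le\|u\|_\infty$, equal to $u$ at distance at least $1/R$ from the jumps, such that*
$$\|u-u_R\|+R^{-r}\|u_R\|_r\lesssim(K/R)^{1/2}\|u\|. \tag{7}$$
*Moreover, in $d$ variables,*
$$\|h\|_{1/2-1/n}\lesssim n^d[h]_s. \tag{8}$$

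**PROOF.** Extend $u$ by constants and mollify at scale $1/R$. The squared jumps sum to at most $4K\|u\|^2$. This gives (7) for integer $r$, and interpolation gives it for all $r\ge1$.

By (7), the part of $u$ on which $\Lambda\ge R$ has norm $O((K/R)^{1/2}\|u\|)$. Summing over $R=2^iK$ yields $\|u\|_{1/2-1/n}^2\lesssim nK\|u\|^2$. Hence, in one variable,
$$\|h\|_{1/2-1/n}\lesssim\sqrt n\sum_jb^{j/2}\|h_j\|\lesssim n[h]_s .$$
Taking tensor powers gives (8). □

For the upper bound we show that, after scrambling, continuity determines a thin set of Walsh coefficients from the others.

**Lemma 7** *Let $S$ be thin and let $\sigma$ be a univariate Owen scrambling. With probability at least $1-n^2b^nn^{-n/2}$, every continuous $h$ on $[0,1]$ satisfies*
$$[h]_s\lesssim n\,[P_{S^c}V_\sigma h]_s .$$

**PROOF.** For $j\ge1$, let $J_j$ list the jumps of a step function at the points of $(0,1)$ with exact denominator $b^j$. It vanishes on $W_i$ for $i<j$ and has norm $O(b^{i/2})$ on $W_i$ for $i\ge j$. On $W_j$ it is invertible, interval by interval, with inverse of norm $O(b^{-j/2})$.

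Continuity gives $\sum_{i\ge j}J_jh_i=0$. We rewrite this as
$$b^{j/2}h_j=\sum_{i>j}\Psi_{ji}\,b^{i/2}h_i,\qquad \Psi_{ji}=-b^{(j-i)/2}(J_j|_{W_j})^{-1}J_j|_{W_i}. \tag{9}$$
Here $\|\Psi_{ji}\|\le C$. Also, $\Psi_{ji}$ maps functions supported on one $b$-adic interval of length $b^{1-i}$ to functions supported on one of length $b^{1-j}$. The operator $\tilde\Psi_{ji}=V_\sigma\Psi_{ji}V_\sigma^*$ has the same two properties.

Let $j<i\le n$, and let $\Delta$ scramble only the $i$-th digit. It acts as the identity on $W_j$, so $P_S\tilde\Psi_{ji}P_S$ has the same law as $P_S\tilde\Psi_{ji}\Delta^*P_S$. By (6), Lemma 5 applies conditionally on $\sigma$, with $X=C^{-1}P_S\tilde\Psi_{ji}$, $Y=P_S$ and $\varepsilon^2=bn^{-3}$. Take $\kappa=n^{1/4}$. With the stated probability,
$$\|P_S\tilde\Psi_{ji}P_S\|\le\frac1{2n}\qquad(1\le j<i\le n).$$

Put $x_j=b^{j/2}\|P_SV_\sigma h_j\|$ and $y_j=b^{j/2}\|P_{S^c}V_\sigma h_j\|$. Only $x_1,\dots,x_n$ can be nonzero. By (9), $x_j\le\frac12\max_ix_i+C\sum_iy_i$, and therefore
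$$\max_jx_j\le2C\sum_iy_i\lesssim\sqrt n\,[P_{S^c}V_\sigma h]_s .$$
Finally, $[P_SV_\sigma h]_s\le b\sqrt n\max_jx_j$. □

**Theorem 8** *Let $\omega$ be a scrambled digital $(t,n+t,d)$-net with $N=b^{n+t}$ points, and let $r\ge1$.*

*(1) For every scrambling and $N^{-r}\le\delta\le1$,*
$$e_r(\omega,\delta)\gtrsim\delta+N^{-1/4}\delta^{1-1/(2r)} .$$

*(2) For Owen's scrambling there is $c=c(d,r)$ such that, with probability at least $1-1/N$, for all $0\le\delta\le1$,*
$$e_r(\omega,\delta)\lesssim\delta+(\log N)^cN^{-1/4}(\delta+N^{-r})^{1-1/(2r)} .$$

*(3) Suppose the first two coordinate projections are $(0,n+t,1)$-nets, as for Sobol' and Faure nets. Then for Owen's scrambling, with probability $1-O(1/\log N)$,*
$$e_r(\omega,0)\gtrsim N^{1/4-r}/\log N .$$

**PROOF.** (1) Let $K$ be the least power of $b$ with $K^2>N$. The kernel of $\phi$ contains some $(k_1,k_2,0,\dots,0)\ne0$ with $k_1,k_2<K$. Put
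$$u=w_{k_1}\circ\sigma_1^{-1},\qquad v=\overline{w_{k_2}}\circ\sigma_2^{-1},\qquad g=u(x_1)-v(x_2).$$
Then $g$ vanishes on $\omega$, and $\|g\|=\sqrt2$.

Let $R=\delta^{-1/r}\le N$ and let $C$ be a large constant. If $R<CK$, the claim reduces to $e_r\gtrsim\delta$. Otherwise $g_R=u_R(x_1)-v_R(x_2)$ has $\|g_R\|\ge1$. It is bounded by $2$ and differs from $g$ on $O(K)$ strips, each containing $O(N/R)$ points. Together with (7), this gives
$$\|g_R\|_\omega+R^{-r}\|g_R\|_r\lesssim(K/R)^{1/2}.$$
Normalizing, we get $e_r\gtrsim R^{-r}(R/K)^{1/2}$, which is the claim.

(2) Apply Lemma 7 to all thin sets in Lemma 4, for all admissible $m$. The total failure probability is below $1/N$. Fixing the frequencies in all coordinates but one leaves a continuous function of the remaining variable. Summing over the lines outside $E_{j+1}$ therefore gives
$$[P_{E_{j+1}^c}V_\sigma h]_s\lesssim n\,[P_{E_j^c}V_\sigma h]_s .$$
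Hence $[h]_s\lesssim n^d[P_{B_m^c}V_\sigma h]_s$. Put $R=b^m$, and use (4) on $Q_m$ and (3) above level $m$. We obtain
$$[h]_s\lesssim n^d\big(R^{1/2}\|h\|_\omega+R^{-1/4}\|h\|_{3/4}\big).$$

Now we bootstrap, as in [1]. Insert (2) with $a=\frac12-\frac1n$ and $L=Rn^{-9d}$. By (8), the term containing $\|h\|_a$ is $O(n^{-d/4}[h]_s)$ and can be absorbed. Thus
$$[h]_s\lesssim n^{c'}R^{1/2}\big(\|h\|_\omega+R^{-r}\|h\|_r\big). \tag{10}$$

Next, $\phi$ is injective on $\{k:|\lambda(k)|\le n/2\}$, so $\|\cdot\|_\omega$ and $\|\cdot\|$ agree on the corresponding span. The net property also gives $\|h_\mu\|_\omega\le b^{(|\mu|-n)_+/2}\|h_\mu\|$. By Cauchy–Schwarz,
$$\|h\|\le\|h\|_\omega+2\sum_{|\mu|>n/2}b^{(|\mu|-n)_+/2}\|h_\mu\|\lesssim\|h\|_\omega+n^{d/2}N^{-1/4}[h]_s .$$
Combine this with (10), taking the largest $R=b^m\le\min(\delta^{-1/r},b^nn^{-7d})$.

(3) Each $b$-adic interval of length $1/N$ contains exactly one first coordinate. These coordinates are independent and uniform in their intervals. For each multiple $p\in(0,1)$ of $1/K$, let $y<p<y'$ be the adjacent coordinates and put $\varepsilon_p=N(y'-y)$.

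We have $\mathbb P[\varepsilon_p\le x]\le x^2$. So $\mathbb E\min(\varepsilon_p^{-2},N)\le1+\log N$, and some $\varepsilon_p^{-2}$ exceeds $N$ with probability at most $K/N$. It follows that $\sum_p\varepsilon_p^{-2}\le K\log^2N$ with probability $1-O(1/\log N)$.

Smooth $u$ on $(p-1/N,p+1/N)$ while keeping its values at $y$ and $y'$. If $\varepsilon_p\ge1/2$, make the transition inside $(y,y')$. Otherwise blend $u$ with its affine interpolant at $y,y'$, using a cutoff equal to one on $|x-p|\le1/(2N)$. In both cases the $i$-th derivative is $O(N^i/\varepsilon_p)$ for $i\ge0$.

Treat $v$ in the same way. The resulting $\tilde g$ vanishes on $\omega$ and satisfies $\|\tilde g\|\ge1$ and $\|\tilde g\|_r\lesssim N^{r-1/2}K^{1/2}\log N$. □

## 4 Several Independent Scramblings

All scramblings of a net have the same aliased set $B_m$, but they move the corresponding subspace. The next proposition shows that $d+1$ independent positions suffice.

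**Proposition 9** *Suppose that in every block $\mu$ with $|\mu|\le m$, the set $B_m$ is covered by sets $S_j$, indexed by the $j$ with $\mu_j\ge1$, such that $\tau_j(S_j)\le(8d^2b^2)^{-2}$. Let $\omega$ be the union of $d+1$ independent Owen scramblings of the net. With probability at least $1-1/N$,*
$$\|h\|\lesssim\|h\|_\omega+b^{-rm}\|h\|_r\qquad\text{for all }r\ge1,\ h\in H^r_{\rm mix}.$$

**PROOF.** Let $V_0,\dots,V_d$ be the scrambling operators. On a fixed $W_\mu$ put $P_{ij}=V_i^*P_{S_j}V_i$. For $i\ne i'$, the norm $\|P_{ij}P_{i'j}\|$ has the same law as $\|P_{S_j}\Delta V_\sigma P_{S_j}\|$.

Since $\sigma$ permutes the slabs, Lemma 5 applies with $X=P_{S_j}$, $Y=V_\sigma P_{S_j}$ and $\kappa=b^2$. Outside an event of probability $O(n^db^{-3n})$, all these norms, in all blocks, are at most $1/(2d^2)$.

The operator $\sum_iP_{ij}$ has the same norm as the block matrix $(P_{ij}P_{i'j})_{i,i'}$, which is then at most $1+1/(2d)$. Summing over $j$, we get on $W_\mu$
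$$\sum_{i=0}^dV_i^*P_{Q_m}V_i\ \ge\ (d+1)-\Big(d+\frac12\Big)=\frac12 .$$
Now (3) and (4) give $\|h\|\lesssim\|h\|_\omega+b^{-3m/4}\|h\|_{3/4}$. Apply (2) with $a=0$ and $L$ a small constant multiple of $b^m$. □

To obtain the optimal logarithm we must take $\theta$ constant. We do this for Faure nets [16], where $b\ge d$ and $t=0$. Their points are indexed by the polynomials $z\in\mathbb F_b[\zeta]$ of degree below $n$. The digits of coordinate $j$ are the coefficients of $z$ in powers of $q_j=\zeta-j+1$. Write $q^\nu=\prod_jq_j^{\nu_j}$.

**Lemma 10** *For Faure nets there is $\theta_0=\theta_0(b,d)\in(0,1)$ such that the hypothesis of Proposition 9 holds for the largest $m$ with $\theta\le\theta_0$.*

**PROOF.** Put $\ell=n-m=O(\log n)$ and fix a block $\mu$ with $|\mu|\le m$. Below, the implied constants do not depend on $\theta_0$, although the required size of $n$ may.

*The covering.* For $|\nu|>n$ we have $c_\nu\le b^{|\nu|-n}$. These shapes contribute $O(\theta)$ to (5), which is at most $1/2$ for small $\theta_0$.

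The other shapes have $|\nu|=n-p$ with $p=\ell-i\in[0,\ell]$. For them put
$$Z_\nu=\{q^\nu y:\deg y<p\},\qquad F_\nu=\{k\text{ in block }\mu:\ w_k=1\text{ on }Z_\nu\}.$$
Then $c_\nu\le1_{F_\nu}$, and only shapes with $|\mu\vee\nu|>n$ matter.

For such a shape, let $a$ be the number of positive differences $\mu_j-\nu_j$, and let $g$ be the largest. Their sum exceeds $p$, and $|\nu|\ge|\mu|$. Hence $1\le a\le d-1$ and $g>p/a$. Assign $\nu$ to a direction attaining $g$, and let $A_j$ be the sum of $b^{-3i/2}1_{F_\nu}$ over the shapes assigned to $j$. The sets $S_j=\{A_j\ge1/(2d)\}$ cover $B_m$ in the block.

*Reduction to counting.* We treat $j=1$, the other directions being alike. Let $f\in W_\mu$ be a unit vector supported on a set $T$ of at most $n$ slabs. For a function $F$ on the block, write $\langle F\rangle=\sum_kF(k)|\hat f_k|^2$. Since $1_{S_1}\le2d\min(1,A_1)$, it suffices to prove
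$$\langle\min(1,A_1)\rangle\lesssim\theta^{1/d}+o(1) \tag{11}$$
uniformly in $\mu$ and $f$. As $\min(1,\cdot)$ is subadditive, we may treat families of shapes separately.

The slabs are indexed by residues $I$ modulo $q_1^{\mu_1-1}$. Let $\pi z$ be the residue of $z$, and put
$$f_I=\|\Pi_If\|,\qquad \rho(u)=\sum_If_If_{I+u}.$$
Then $\rho\le1$ and $\sum_u\rho(u)\le n$. The projection $P_{F_\nu}$ averages digitwise translations by $Z_\nu$, so
$$\langle1_{F_\nu}\rangle\le b^{-p}\sum_{z\in Z_\nu}\rho(\pi z)\le nb^{-\min(p,g-1)}. \tag{12}$$
The last step uses that $\pi$ has a kernel of size $b^{(p-g+1)_+}$ on $Z_\nu$.

For a family of shapes with fixed $p$, let $\alpha(u)$ count the pairs $(\nu,z)$ with $z\in Z_\nu$ and $\pi z=u$. Then
$$\Sigma:=\sum_\nu\langle1_{F_\nu}\rangle\le b^{-p}\sum_u\alpha(u)\rho(u).$$
Put $\theta_p=n^{d-1}b^{-p}=b^i\theta$ and $\Gamma=2\ell^2$.

*Case 1: $d=2$.* Here $\mu_1+\nu_2>n$ for every shape. Two elements of $\bigcup_\nu Z_\nu$ with equal residues differ by a multiple of $q_1^{\mu_1-1}q_2^{\min\nu_2}$, so they coincide. In particular $\alpha(0)\le n+1$.

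Suppose $z\neq0$ has $q_1$-order $v$ and lies in more than $e$ of the spaces $Z_\nu$. One of them has $\nu_1\le v-e$, so $z$ is divisible by $q_1^vq_2^{n-p-v+e}$. There are at most $b^{p-e}$ such $z$. Hence, for each $v$,
$$\sum_{u\ne0\text{ of order }v}\alpha(u)^2\le\sum_{e\ge0}(2e+1)b^{p-e}\le6b^p=:\beta^2 .$$

We claim that the symmetric matrix $(\alpha(I-I'))_{I,I'\in T}$, with its diagonal removed, has norm at most $3\beta\sqrt{|T|}$. This is trivial for $|T|=1$. Otherwise let $v$ be the least order of a nonzero difference in $T$. Split $T$ into one class modulo $q_1^{v+1}$ and the rest, and let $x\le y$ be the sizes of the two parts. All differences across the split have order $v$, so the cross block has Hilbert–Schmidt norm at most $\beta\sqrt x$. The claim follows by induction, because
$$9(\sqrt{x+y}-\sqrt x)(\sqrt{x+y}-\sqrt y)\ge\frac{9xy}{4(x+y)}\ge x .$$
Consequently $\Sigma\lesssim b^{-p}(n+\sqrt{nb^p})=\theta_p+\theta_p^{1/2}$.

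*Case 2: $d\ge3$ and $g\ge\Gamma$.* Now $\pi$ is injective on each $Z_\nu$, so $\alpha(0)\le(n+1)^{d-1}$.

Let $u\ne0$. A nonzero $z\in Z_\nu$ has $q_j$-order in $[\nu_j,\nu_j+p)$ for each $j$. Thus $u$ leaves at most $\ell$ choices for $\nu_1$. Fix all coordinates of $\nu$ except $\nu_2,\nu_3$, and restrict $\nu_2$ to $\ell^2$ consecutive values. Any two admissible $z$ then differ by a multiple of a polynomial of degree at least $n-p+g-\ell^2\ge n$, so they coincide. This single $z$ leaves at most $\ell$ choices for $\nu_2$. Therefore
$$\alpha(u)\le\ell^2(n+1)^{d-3}\lceil(n+1)/\ell^2\rceil\lesssim n^{d-2},$$
and $\Sigma\lesssim\theta_p$.

*Case 3: $d\ge3$, $g<\Gamma$ and $a=d-1$.* There are $O(\Gamma^{d-1})$ such shapes. Each positive difference lies in $(p-(d-2)g,\,g]$, so at most $d((d-1)g-p)^{d-2}$ shapes have a given $g$. By (12),
$$\Sigma\lesssim n\Gamma^{d-1}b^{-p}+nb^{-p/(d-1)}\lesssim\theta_p+\theta_p^{1/(d-1)} .$$

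Multiplying by $b^{-3i/2}$ and summing over $i$, Cases 1–3 contribute $O(\theta^{1/d})$ to (11).

*Case 4: $d\ge3$, $g<\Gamma$ and $a\le d-2$.* Fix $a$ and $p$. There are $O(\Gamma^an^{d-1-a})$ shapes, and each has $\langle1_{F_\nu}\rangle\le nb^{1-p/a}$ by (12).

These shapes give only $O(\Gamma^d)$ different sets $F_\nu$. Indeed, $F_\nu$ depends only on $q^\nu$ modulo $q^\mu$. Modulo $q_j^{\mu_j}$ this is zero if $\nu_j\ge\mu_j$. Otherwise it is determined by $\nu_j$, which has fewer than $\Gamma$ possible values, and by the powers $q_{j'}^{\nu_{j'}}$ modulo $q_j^\Gamma$ for $j'\ne j$. Choose $e$ with $\Gamma\le b^e<b\Gamma$. The Frobenius identity gives
$$q_{j'}^{(b-1)b^e}\equiv1\pmod{q_j^\Gamma},$$
so these powers have a common period $O(\Gamma)$.

The contribution of this family to (11) is therefore at most a constant times
$$\Gamma^d\min\big(1,b^{-3i/2}n^{d-1-a}\big)\,nb^{-(\ell-i)/a}\le\Gamma^dn^{-(d-1-a)/(3a)}.$$
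Here we used $\min(1,x)\le x^{2/(3a)}$ and $b^\ell\ge n^{d-1}$. The sum over $a\le d-2$ and $i\le\ell$ tends to zero, which proves (11). □

We can now state the main result.

**Theorem 11** *Let $\omega$ be the union of $d+1$ independent Owen scramblings of a Faure net, with $N=(d+1)b^n$ points. With probability at least $1-1/N$,*
$$e_r(\omega,\delta)\asymp\delta+\Big(\frac{(\log N)^{d-1}}N\Big)^r\qquad\text{for all }r\ge1,\ 0\le\delta\le1. \tag{13}$$
*With probability at least $1/2$, both (13) and*
$$D_2(\omega)\asymp N^{-1}(\log N)^{(d-1)/2}$$
*hold. For an arbitrary digital $(t,n+t,d)$-net, the upper bound in (13) holds with $7d$ in place of $d-1$, again with probability at least $1-1/N$.*

**PROOF.** Proposition 9 and Lemma 10 give the upper bound in (13), and (1) gives the lower bound.

A scrambled $(0,n,d)$-net has mean square $L_2$-discrepancy $O(n^{d-1}b^{-2n})$ [17], and so do its projections. The discrepancy of $\omega$ is at most the average of the discrepancies of its parts. Markov's inequality and Roth's bound give the second assertion.

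For an arbitrary net, take the largest $m$ allowed in Lemma 4 and put $S_j=E_j\setminus E_{j+1}$. These sets cover $B_m$. Each $S_j$ is thin in direction $j$, so it misses the blocks with $\mu_j=0$ and satisfies (6) in the others. Proposition 9 applies. □

The number of scramblings has to grow with the dimension.

**Proposition 12** *Let $\omega$ be the union of $M$ independent Owen scramblings of a digital net, where $1\le M\le\log_2d$. With probability at least $4^{-M}$,*
$$e_r(\omega,N^{-r})\gtrsim N^{-r+4^{-M}/2}.$$

**PROOF.** Label $d'=2^M$ of the coordinates by $\{0,1\}^M$. Let $K$ be the least power of $b$ with $K^{d'}>b^{n+t}$. There is a nonzero $k\in\ker\phi$, supported on these coordinates, with all $k_j<K$.

Write $w_k=u_i\overline{v_i}$, splitting the coordinates according to the $i$-th bit of their labels. Then
$$g=\prod_{i=1}^M(u_i-v_i)\circ\sigma_i^{-1}$$
vanishes on $\omega$. Since $\mathbb E\|g\|^2=2^M$ and $\|g\|^2\le4^M$, we have $\|g\|\ge1$ with probability at least $4^{-M}$.

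Expand $g$ into $2^M$ tensor products of step functions. Each product omits one of the $d'$ coordinates. Smooth all factors by Lemma 6 with $R=K^{1+1/d'}$. As in Theorem 8,
$$\|g-g_R\|+\|g_R\|_\omega\lesssim K^{-1/(2d')},\qquad\|g_R\|_r\lesssim R^{r(d'-1)}\lesssim N^rK^{-r/d'}.$$
Normalizing $g_R$ proves the claim. □

**Remark 13 (Discussion)** Suppose we want error $O(\delta)$ in $\mathcal F_{2,d}$. By Theorem 8 and (1), a single digital net needs $N\gtrsim\delta^{-2}$ points, however it is scrambled. Up to logarithms this is the sample size given by the Koksma–Hlawka argument, which is therefore sharp for this purpose. With $d+1$ independent scramblings of a Faure net,
$$N\asymp\delta^{-1}(\log\delta^{-1})^{d-1}$$
points suffice for every method satisfying Assumption 1, and no point set needs fewer in order. The constants depend on $d$.

## 5 Outlook

Three questions remain. The least number of scramblings that restores the exponent $r$ at noise level $N^{-r}$ lies between $\lfloor\log_2d\rfloor+1$ and $d+1$, and we do not know its growth. The exact power of the logarithm in Theorem 8 is also open. Finally, Lemma 10 uses the polynomial structure of Faure nets, and we have not decided whether (13) holds for all digital nets with bounded $t$.
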